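# Approximation Thresholds and Scalability of Fair Influence Maximization under General Welfare Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a network with $n$ nodes and $m$ edges, a partition into communities, and a budget $k$, fair influence maximization asks for $k$ seeds that maximize a welfare function of the communities' utilities. Scalable algorithms rely on this function being a sum of concave terms, which excludes notions as basic as Gini welfare. In this paper, we settle the constant-factor approximability of every fixed anonymous, monotone, inequality-averse welfare function that is Hölder continuous and convex under the pooling of populations. We work in the independent cascade model with an unrestricted number of communities.

We first show that the approximation threshold is the worst-case fraction of welfare that survives when a random $1/e$ share of the population loses all its utility. Smaller ratios are attainable in randomized polynomial time, and larger ones are NP-hard. For Gini welfare the threshold is $(1-1/e)^2$. We then prove a dichotomy for this class: either every constant ratio is NP-hard, or for every $\xi>0$ some constant ratio, depending on $\xi$, is attainable in time $O((m+n)^{1+\xi})$. Without convexity under pooling, the same threshold is approached in quasi-polynomial time, provided the surviving fraction is continuous in the lost share at $1/e$.

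## 1 Introduction

Influence maximization (IM) is the problem of choosing $k$ nodes of a social network from which a message spreads furthest [1]. When the message is a health intervention, total reach is not the only concern, because a seed set with a large spread may leave whole communities untouched. Fair IM therefore scores a seed set $S$ by a welfare function of the utilities $u_c(S)$, the expected influenced fractions of the communities.

There is no agreement on which function to use. Rahmattalabi et al. [2] argue for the isoelastic welfare $F_\alpha(S)=\sum_c n_cu_c(S)^\alpha$, where $n_c$ is the size of community $c$. Rui et al. [3] optimize it for $0<\alpha<1$ by reverse influence sampling (RIS). This objective is submodular, but many standard ones are not. Gini welfare, the mean utility times one minus the Gini index, equals $(|S|/n)^2$ on $n$ isolated one-node communities. So which notions of fairness can be optimized, how well, and which of them on large networks?

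There are two obstacles. (a) A general welfare function has no diminishing returns, so the greedy analysis does not apply. (b) Polynomially small utilities may carry most of the welfare, and observing one such utility takes polynomially many reverse reachable (RR) sets.

Let $\rho_W(s)$ be the worst-case fraction of the welfare $W$ that remains when only a random share $s$ of the population keeps its utility. Call $W$ *regular* if it is Hölder continuous and convex under pooling (Section 2). Our contributions, for the independent cascade model with any budget and any number of communities, are the following.

- **The exact threshold.** For every regular $W$, each ratio below $\rho_W(1-1/e)$ is attainable in randomized polynomial time, and each ratio above it is NP-hard. In particular, Gini welfare has threshold $(1-1/e)^2$. We know of no earlier constant-factor guarantee for it in IM.
- **Welfare without convexity.** For every Hölder continuous $W$ with $\rho_W$ continuous at $1-1/e$, the same threshold holds. The algorithm then takes polynomial time if $k\ge\log^2 n$, and quasi-polynomial time otherwise.
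- **Approximable implies scalable.** Every regular $W$ with a positive threshold has a randomized constant-factor approximation in time $O((m+n)^{1+\xi})$, for every $\xi>0$. The constant depends on $W$ and $\xi$.

**Related Work.** Kempe et al. [1] gave the greedy $(1-1/e-\varepsilon)$-approximation for IM. RIS [4, 5] made it fast, and Seddighin [6] and Zhang [7] recently removed the factor $k$ from the running time. We borrow Zhang's random stopping seeds and their cost analysis. Maximin fairness was studied in [8, 9] and is hard to approximate with many groups. The sample bound of Rui et al. [3] grows with the number of communities. Their binomial series writes $u^\alpha$ as an average of the quantities $1-(1-u)^N$, which suggested to us the use of unions of $N$ RR sets.

Enumerating rounded objectives comes from the work of Chakrabarty and Swamy [10] on minimizing symmetric norms; see also the portfolios of Gupta et al. [11]. Maximizing several submodular functions at once is due to Chekuri et al. [12] and Udwani [13], and our Lemma 3 is a version of Udwani's result. Our hardness proof starts from Feige's theorem [14].

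Our sampler uses the RESTART splitting rule from rare-event simulation [15]. Feng, Fu and Guo [16] also restart graph searches from saved states, and approximate arbitrarily small connection probabilities in time $\tilde O(nm)$ for fixed accuracy. We need only polynomially small probabilities, but in time nearly proportional to the part of the graph explored. Lemma 5 is a directed relative, with a logarithmic loss, of an inequality conjectured by Kozma and Nitzan [17].

## 2 Model and Problem Definition

**Information Diffusion Model.** In the independent cascade model on a directed graph $G=(V,E,p)$, each edge $(u,v)$ is *live* independently with probability $p(u,v)$. A seed set $S$ activates the nodes that it reaches along live edges. The nodes are partitioned into communities $V_c$ of sizes $n_c$, and $u_c(S)$ is the expected activated fraction of $V_c$.

**RR Sets.** An RR set of community $c$ consists of the nodes that reach a uniformly random node of $V_c$ in a random live-edge graph. It meets $S$ with probability $u_c(S)$. The *volume* of a node set $U$ is $\operatorname{vol}(U)=\sum_{v\in U}(1+\deg^-(v))$.

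**Approximation Solution.** We write $\beta=1-1/e$. A nondecreasing concave function of a monotone submodular function is again monotone submodular. We also use the following facts.

**Fact 1** ([18]). *For a nonnegative monotone submodular $f$, taking $l$ greedy steps from any starting set gives value at least $(1-e^{-l/k})\max_{|O|\le k}f(O)$.*

**Fact 2** ([14]). *For every $\varepsilon>0$, it is NP-hard to distinguish set systems in which $k$ sets cover all elements from those in which any $k$ sets cover at most a $\beta+\varepsilon$ fraction.*

**Fact 3** (Bernstein's inequality [19]). *Let $Y\ge0$ satisfy $\mathbb E Y^q\le q!\,vb^{q-2}/2$ for all integers $q\ge2$. The average of $K$ independent copies differs from $\mathbb EY$ by at least $x$ with probability at most $2\exp(-Kx^2/(2v+2bx))$. For a Bernoulli variable one may take $v=\mathbb EY$ and $b=1/3$.*

**Welfare Functions.** A *profile* is a finitely supported probability distribution on $[0,1]$. The profile of $S$ is $\mu_S=\sum_c(n_c/n)\,\delta_{u_c(S)}$, where $\delta_x$ is the point mass at $x$. For $X\sim\mu$, put
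$$\mu(\phi)=\mathbb E\,\phi(X),\qquad H_t(\mu)=\mathbb E\min(X,t).$$
We say that $\nu$ *dominates* $\mu$, written $\nu\succeq\mu$, if $H_t(\nu)\ge H_t(\mu)$ for all $t\in[0,1]$. This is the generalized Lorenz order [20].

A *welfare function* is a nonnegative function $W$ on profiles, not identically zero, that is nondecreasing in this order. This is the usual formulation of anonymity, monotonicity and the Pigou–Dalton transfer principle. We consider two further properties.

- $W$ is *Hölder continuous* if there are $C_W,a>0$ such that lowering every atom of a profile by at most $\tau$ lowers $W$ by at most $C_W\tau^a$.
- $W$ is *convex under pooling* if $W(s\mu+(1-s)\nu)\le sW(\mu)+(1-s)W(\nu)$ for $s\in[0,1]$. The sum is a mixture of distributions. Thus differences between two subpopulations never add to the welfare of their union.

$W$ is *regular* if it has both properties. Section 4 gives examples.

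The function $t\mapsto H_t(\mu)$ is concave, nondecreasing, and zero at $0$, so $H_t(\mu)\ge tH_1(\mu)$. Since seeds are active,
$$H_t(\mu_S)\ge t|S|/n. \tag{1}$$

**Fair Influence Maximization.** We regard $W$ as fixed. Arithmetic and uniform random numbers have unit cost, and evaluating $W$ takes time polynomial in the number of atoms. Instances of bounded size can be solved exactly, so we assume that $n$ is large.

**Definition 1.** Given $G$, the communities and $1\le k\le n$, *fair influence maximization for $W$* asks for a set $S^*$ of $k$ seeds attaining $OPT=\max_{|S|\le k}W(\mu_S)$.

**Definition 2.** The *thinning* of $\mu$ by $s\in[0,1]$ is $T_s\mu=s\mu+(1-s)\delta_0$. We set
$$\rho_W(s)=\inf_{\mu:\,W(\mu)>0}\frac{W(T_s\mu)}{W(\mu)}.$$

## 3 Method

Our starting point is the identity $H_t(T_s\mu)=sH_t(\mu)$. Losing a factor $s$ in all the submodular objectives $S\mapsto H_t(\mu_S)$ is therefore no worse than thinning by $s$. Sections 3.1–3.3 show that thinning by $\beta$ is both achievable and unavoidable. Sections 3.4 and 3.5 develop the fast algorithm. Table 1 lists the recurring symbols.

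*Table 1: Main symbols.*

| Symbol | Meaning |
|---|---|
| $\mu_S$ | Profile of the seed set $S$ |
| $\underline\mu_S$ | A computed profile dominated by $\mu_S$ |
| $\mu^\tau$ | $\mu$ with all values below $\tau$ replaced by $0$ |
| $t_j=B^{-j}$ | Thresholds, for a base $B>1$ |
| $\tau=t_M$ | Smallest threshold used |
| $\Psi$ | Family of concave surrogates |

### 3.1 Concave Surrogates

We first show that very small utilities can be ignored.

**Lemma 1.** *(a) Let $W$ be Hölder continuous, with $\rho_W(s)>0$ for some $s<1$. Then $\rho_W>0$ on $(0,1]$. For every $\varepsilon>0$ there is a constant $b$ such that $W(\mu_{S^*}^\tau)\ge(1-\varepsilon)OPT$ whenever $\tau\le n^{-b}$.*

*(b) If $W$ is convex under pooling, then $\rho_W$ is continuous on $(0,1)$.*

*Proof.* (a) The function $\rho_W$ is nondecreasing, and $T_sT_{s'}=T_{ss'}$ gives $\rho_W(ss')\ge\rho_W(s)\rho_W(s')$. Hence $\rho_W$ is positive on $(0,1]$ and $\rho_W(1/n)\ge n^{-O(1)}$. We have $W(\delta_1)>0$, because $\delta_1$ dominates every profile. By (1), $\mu_{S^*}\succeq T_{1/n}\delta_1$, so $OPT\ge n^{-O(1)}$. For large $b$, the loss $C_W\tau^a$ is at most $\varepsilon\,OPT$.

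(b) Each function $s\mapsto W(T_s\mu)/W(\mu)$ is convex and nondecreasing, with values in $[0,1]$. It is therefore $1/(1-s_0)$-Lipschitz on $[0,s_0]$, and so is the infimum. ∎

Fix $B>1$ and an integer $M\ge1$. Let $\Psi$ consist of the concave functions $\psi$ on $[0,1]$ such that $\psi(x)=x$ on $[0,\tau]$ and, on each interval $[t_{j+1},t_j]$ with $0\le j<M$, $\psi$ is linear with slope in $\{t_0,\dots,t_{2M},0\}$. The slopes form a monotone sequence, so
$$|\Psi|=\binom{3M+1}{M}\le 8^M.$$
Each $\psi\in\Psi$ is a convex combination $\sum_{j=0}^Mw_j\min(x,t_j)$.

**Lemma 2.** *Let $s\in(0,1]$, and let the profiles $\mu,\nu_1,\dots,\nu_l$ satisfy $\max_i\nu_i(\psi)\ge s\mu(\psi)$ for all $\psi\in\Psi$. Then some mixture of the $\nu_i$ dominates $T_{s'}\mu^\tau$, where $s'=s/(B^2(1+\tau))$.*

*Proof.* Let $\phi$ be a convex combination of functions $\min(x,t)$ with $t\in[\tau,1]$. Define $\psi\in\Psi$ by taking as its slope on $[t_{j+1},t_j]$ the left derivative of $\phi$ at $t_j$, rounded down to an allowed value. Then $\psi\le\phi$. Also $\psi'(x)\ge\phi'(Bx)/B-\tau^2$ for almost all $x\le1/B$, so
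$$\psi(x)\ge\psi(x/B)\ge\phi(x)/B^2-\tau^2x .$$
Since $\psi(x)\ge\tau x$, we get $\phi\le B^2(1+\tau)\psi$. Consequently $\max_i\nu_i(\phi)\ge s'\mu(\phi)$.

Apply the minimax theorem to the matrix with entries $H_t(\nu_i)-s'H_t(\mu)$, where $t$ ranges over $\tau$, $1$, and the atoms of all these profiles in $[\tau,1]$. It gives a mixture $\nu$ with $H_t(\nu)\ge s'H_t(\mu)$ at each such $t$. Both sides are linear between consecutive such points, so $H_t(\nu)\ge s'H_t(\mu^\tau)$ throughout $[\tau,1]$. The inequality extends to $[0,\tau]$, where $H_t(\mu^\tau)$ is linear and $H_t(\nu)$ is concave. ∎

If $W$ is convex under pooling, one of the $\nu_i$ has at least the welfare of the mixture. For other $W$ we need a single seed set that is good at all thresholds. The next lemma, proved in the Appendix, provides one.

**Lemma 3.** *Let $0<\varepsilon\le1/4$, $q=\lceil\varepsilon^{-1}\ln(2M+2)\rceil$ and $k\ge2q(M+1)/\varepsilon^2$. Given monotone submodular functions $f_0,\dots,f_M$ with values in $[0,1]$, a polynomial-time procedure returns a set $S$ of at most $k$ nodes. If some $k$-set has value $1$ for every $f_j$, then $f_j(S)\ge\beta-3\varepsilon$ for every $j$.*

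### 3.2 The Portfolio Algorithm

Algorithm 1 builds two lists of seed sets without evaluating $W$.

> **Algorithm 1: Portfolio.** *Parameters:* $0<\varepsilon<1/e$ and $b>0$.
>
> 1. Set $\varepsilon_0=\varepsilon/10$ and $B=1+\varepsilon_0$. Take the least $M$ with $\tau=B^{-M}\le\min(n^{-b},\varepsilon_0)$. Set $\zeta=\varepsilon_0\tau/n$.
> 2. Generate $\Theta(k\zeta^{-2}\log n)$ RR sets per community, and let $\hat u_c(S)$ be the fraction that meet $S$. Define $\hat\mu_S$ from the utilities $\hat u_c(S)$, and $\underline\mu_S$ from the utilities $\max(0,\hat u_c(S)-\zeta)$.
> 3. For each $\psi\in\Psi$, run $k$ greedy steps on $S\mapsto\hat\mu_S(\psi)$. The results form the list $\mathcal L_1$.
> 4. If $k$ is too small for Lemma 3 with accuracy $\varepsilon_0$, let $\mathcal L_2$ contain all $k$-sets. Otherwise, enumerate the vectors $(z_0,\dots,z_M)$ of powers of $B$ with $z_0\in[1/(2n),1]$ and $z_{j+1}\in\{z_j,z_j/B\}$. For each, apply Lemma 3 to $f_j(S)=\min(1,H_{t_j}(\hat\mu_S)/z_j)$. The results form $\mathcal L_2$.

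**Theorem 1.** *Fix $\varepsilon$ and $b$. With probability at least $1-1/n$, we have $\mu_S\succeq\underline\mu_S$ for all $|S|\le k$, and for every $k$-set $O$:*

1. *some mixture of the profiles $\underline\mu_S$, $S\in\mathcal L_1$, dominates $T_{\beta-\varepsilon}\mu_O^\tau$;*
2. *a single profile $\underline\mu_S$ with $S\in\mathcal L_2$ dominates $T_{\beta-\varepsilon}\mu_O^\tau$.*

*Computing $\mathcal L_1$ takes polynomial time. Computing $\mathcal L_2$ takes time $n^{O(\log n\log\log n)}$, and polynomial time if $k\ge\log^2n$.*

*Proof.* We have $M=O(\log n)$, so Steps 3 and 4 enumerate polynomially many functions and vectors. The bound on $k$ in Lemma 3 is $O(\log n\log\log n)$. This gives the running times.

By Fact 3 and a union bound, with probability at least $1-1/n$ we have $|\hat u_c(S)-u_c(S)|\le\zeta$ for all $c$ and all $|S|\le k$. Assume this event. Then $\mu_S\succeq\underline\mu_S$. By (1), $\zeta\le\varepsilon_0H_t(\mu_O)$ for all $t\ge\tau$.

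Each $\psi\in\Psi$ is 1-Lipschitz, so by Fact 1 its greedy set $S$ satisfies
$$\underline\mu_S(\psi)\ge\beta\hat\mu_O(\psi)-\zeta\ge\beta\mu_O(\psi)-2\zeta\ge(\beta-2\varepsilon_0)\mu_O(\psi).$$
Lemma 2 gives the first claim, since $(\beta-2\varepsilon_0)/B^3\ge\beta-\varepsilon$.

For the second claim, let $z_j$ be $H_{t_j}(\hat\mu_O)$ rounded down to a power of $B$. This vector is among those enumerated, by (1) and because $H_{t_j}/B\le H_{t_{j+1}}\le H_{t_j}$. Let $S$ be the resulting set, or let $S=O$ if $k$ is small. In either case $H_{t_j}(\hat\mu_S)\ge(\beta-4\varepsilon_0)H_{t_j}(\hat\mu_O)$, and hence
$$H_{t_j}(\underline\mu_S)\ge(\beta-6\varepsilon_0)H_{t_j}(\mu_O)\qquad(0\le j\le M).$$
Passing to all $t\in[\tau,1]$ loses at most another factor $B$. The range $t<\tau$ is handled as in Lemma 2. ∎

### 3.3 The Approximation Threshold

Thinning is unavoidable, essentially whatever the optimal profile looks like.

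**Theorem 2.** *Fix a profile $\mu\ne\delta_0$ supported in $[0,1)$, and fix $0<\varepsilon<1/e$. It is NP-hard to distinguish instances in which some $k$-set has $\mu_S\succeq\mu$ from instances in which every $k$-set has $\mu_S\preceq T_{\beta+\varepsilon}\mu$.*

*Proof.* Put $\varepsilon_0=\varepsilon/4$. Raise the nonzero atoms of $\mu$ slightly, and move a little mass to the largest atom. This gives a profile $\mu'$ on $[0,1)$ with rational atoms and masses such that $H_t(\mu)\le H_t(\mu')\le(1+\varepsilon_0)H_t(\mu)$ for all $t$.

Take a set system from Fact 2 with accuracy $\varepsilon_0$, in which every element lies in some set. Build the following network.

- Create a node for each set and each element, with an edge of probability $1$ from each set to each of its elements.
- Add padding nodes, each with an edge of probability $1$ from one fixed element. The set, element and padding nodes form one community, of size $n_0$. Use enough padding that its share of this community exceeds every atom of $\mu'$.
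- Give each element the same number of private out-neighbors, called *followers*, whose edge probabilities have empirical distribution $\mu'$. Each follower is its own community. Use enough followers that $(n_0+k)/n\le\varepsilon_0H_1(\mu)$.

The network has polynomial size. If $k$ sets cover all elements, seed them. The followers then have profile $\mu'$, and the remaining community has utility above every atom of $\mu'$. So $\mu_S\succeq\mu$.

Now let $S$ be any $k$-set that activates at most a $\beta+\varepsilon_0$ fraction of the elements. In a no-instance every $k$-set does so, because an element seed can be replaced by a set containing it. Counting the first community and the seeded followers separately, we obtain
$$H_t(\mu_S)\le(\beta+\varepsilon_0)H_t(\mu')+t\,\frac{n_0+k}{n}\le\big((\beta+\varepsilon_0)(1+\varepsilon_0)+\varepsilon_0\big)H_t(\mu).$$
This is at most $(\beta+\varepsilon)H_t(\mu)$. ∎

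**Theorem 3.** *Let $W$ be a Hölder continuous welfare function, and let $0<\varepsilon<1/e$.*

*(a) The ratio $(1-\varepsilon)\rho_W(\beta-\varepsilon)$ is attainable, with probability at least $1-1/n$, in time $n^{O(\log n\log\log n)}$. The time is polynomial if $W$ is convex under pooling or if $k\ge\log^2n$.*

*(b) Every constant ratio above $\rho_W(\beta+\varepsilon)$ is NP-hard.*

*In particular, if $W$ is regular, every ratio below $\rho_W(1-1/e)$ is attainable in randomized polynomial time, and every ratio above it is NP-hard.*

*Proof.* (a) We may assume $\rho_W(\beta-\varepsilon)>0$. Run Algorithm 1 with $b$ from Lemma 1. Compute only $\mathcal L_1$ if $W$ is convex under pooling, and $\mathcal L_2$ otherwise. Return the listed set $S$ that maximizes $W(\underline\mu_S)$. By Theorem 1 and Lemma 1,
$$W(\mu_S)\ge W(\underline\mu_S)\ge W(T_{\beta-\varepsilon}\mu_{S^*}^\tau)\ge\rho_W(\beta-\varepsilon)(1-\varepsilon)OPT.$$

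(b) Let $\rho_W(\beta+\varepsilon)<\gamma\le1$. Some $\mu\ne\delta_0$ satisfies $W(T_{\beta+\varepsilon}\mu)<\gamma W(\mu)$. By monotonicity and Hölder continuity, this remains true after slightly lowering an atom at $1$. Apply Theorem 2 to this profile. On a yes-instance, a $\gamma$-approximate set has welfare above $W(T_{\beta+\varepsilon}\mu)$. It therefore activates more than a $\beta+\varepsilon/4$ fraction of the elements. This is easy to check and is impossible on a no-instance.

The final statement follows from Lemma 1(b). ∎

### 3.4 Unions of RR Sets

The union of $N$ RR sets meets $S$ with probability $1-(1-u_c(S))^N=\Theta(\min(1,Nu_c(S)))$. Such unions therefore measure $H_{1/N}$. Generating the $N$ sets separately is too slow, since the same nodes may be visited $N$ times. We construct a substitute that visits each node only polylogarithmically often.

**Auxiliary Network.** Delete the edges with probability below $n^{-6}/N$. Replace each other edge by a path of $O(\log(nN))$ edges whose probabilities are at least $1/2$ and have the original product.

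Add a complete binary tree with more than $n_c$ and at most $2n_c$ leaves, directed toward its root $r$. Identify its leaves with the nodes of $V_c$, using each node once or twice. At each internal tree node, exactly one of the two incoming edges is live, chosen uniformly.

Let $I_z$ be the set of live in-neighbors of a node $z$. These sets are independent, and each in-neighbor of $z$ belongs to $I_z$ with probability at least $1/2$. The network is accessed implicitly and is never built.

**Split Search.** Suppose each node has a nonnegative integer *level*, with $r$ at level $0$. A *state* consists of a set of discovered nodes and the queue of those not yet expanded. Initially both equal $\{r\}$. A *step* removes a queued node $z$ of largest level, breaking ties in a fixed order. It expands $z$ by drawing $I_z$ afresh and queuing its undiscovered members. The *depth* of a state is the largest level in its queue, or $-1$ if the queue is empty. An *ordinary search* takes steps until its queue is empty.

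A *split search* is carried out by particles. Each particle has its own state and a *floor*, and it takes steps while its depth is at least its floor. The first particle has floor $0$. Whenever a step raises a particle's depth, say to $d$, the particle pauses. Seven copies of it with floor $d$ are run recursively, one after another. The particle then resumes from the state in which it paused.

Algorithm 2 learns the levels as it runs, so that rarely reached nodes get high levels. Its parameter $K=\Theta(\log^4n)$ is a power of $8$ fixed in the Appendix.

> **Algorithm 2: RR-Union.** *Input:* a community $c$ and a power $N$ of $8$.
>
> 1. If $N\le K$, return the union of $N$ ordinary RR sets of $c$.
> 2. Set $A_{-1}=\varnothing$. For each phase $i=0,\dots,\log_8(N/K)$:
>    - Give each node the least level $d<i$ for which it lies in $A_d$, or level $i$ if there is none.
>    - Run $K$ independent split searches.
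>    - Let $A_i$ be $A_{i-1}$ together with the level-$i$ nodes expanded at least $K/2$ times in this phase.
> 3. Return the set $U$ of all nodes of $V$ discovered by any particle, listed as they are first found.

**Lemma 4.** *Let $N\le n^{b'}$ for a constant $b'$. For every $S\subseteq V$,*
$$\tfrac18\min(1,Nu_c(S))-n^{-3}\le\Pr[U\cap S\ne\varnothing]\le3\min(1,Nu_c(S))+n^{-3}.$$
*With probability at least $1-n^{-3}$, the time used up to any moment is at most $(1+\operatorname{vol}(U'))\log^{O(1)}n$, where $U'$ is the set listed before that moment.*

The proof is in the Appendix.

### 3.5 Number of Samples and Running Time

Let $b$ be given by Lemma 1 with $\varepsilon=1/2$. Choose a power $B$ of $8$ with $\log_8B\ge2b/\xi$, and put $M=\lceil b\log_Bn\rceil$. Then $\tau\le n^{-b}$ and $|\Psi|\le8n^{\xi/2}$.

A *$j$-sample* is the output of Algorithm 2 with $N=B^j$, for a community $c$ drawn with probability $n_c/n$.

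> **Algorithm 3: Fast-Portfolio.**
>
> 1. Form $S_0$ from $k_0=\lfloor k/2\rfloor$ independent nodes, each equal to $v$ with probability $\operatorname{vol}(\{v\})/(m+n)$.
> 2. For each $j=0,\dots,M$, generate $j$-samples for time $(m+n)\log^Cn$, where $C$ is a large constant. Stop a sample as soon as it lists a node of $S_0$. Let $\theta_j$ count the samples that finished or were stopped in this way. For $S\supseteq S_0$, let $\hat\pi_j(S)$ be the fraction of them that meet $S$. Set $\eta_j=50k\ln n/\theta_j$.
> 3. For each $\psi=\sum_jw_j\min(x,t_j)$ in $\Psi$, extend $S_0$ by $\lceil k/2\rceil$ greedy steps on $f_\psi(S)=\sum_jw_jt_j\hat\pi_j(S)$.
> 4. For each resulting $S$, let $t\mapsto H_t(\underline\mu_S)$ be the least nonnegative, concave, nondecreasing function that is at least $t_j(\hat\pi_j(S)-\eta_j)/8$ at every $t_j$. Return the $S$ that maximizes $W(\underline\mu_S)$.

If some $\theta_j$ is zero, or Step 4 does not define a profile, the algorithm returns $S_0$.

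**Theorem 4.** *Let $W$ be regular with $\rho_W(1-1/e)>0$, and let $\xi>0$. There is a constant $\gamma=\gamma(W,\xi)>0$ such that, for every budget and every community structure, Algorithm 3 runs in time $O((m+n)^{1+\xi})$ and, with probability at least $2/3$, returns at most $k$ seeds with $W(\mu_S)\ge\gamma\cdot OPT$.*

*Proof.* Each greedy run is a weighted coverage computation, which takes time nearly linear in $n$ and the size of the stored samples. There are $O(n^{\xi/2})$ runs, and each evaluated profile has $O(\log n)$ atoms. This proves the time bound.

Let $\pi_j(S)$ be the probability that a full $j$-sample meets $S$, and let $\pi_j^*=\max_{|S|\le k}\pi_j(S)$. By Lemma 4 and (1),
$$H_{t_j}(\mu_S)/9\le t_j\pi_j(S)\le4H_{t_j}(\mu_S),\qquad \pi_j^*\ge k/(9n). \tag{2}$$
For the analysis, let every stopped sample run to completion. For each $j$ this gives an i.i.d. sequence independent of $S_0$, and it defines $\hat\pi_j$ on all sets.

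*Accuracy.* By Fact 3, an empirical frequency over $\theta$ samples deviates from its mean $\pi$ by more than $\pi/2+50k\ln n/\theta$ with probability at most $2n^{-10k}$. Take a union bound over $j$, all possible sample counts, and all $|S|\le k$. With probability $1-o(1)$,
$$\pi_j(S)/2-\eta_j\le\hat\pi_j(S)\le2\pi_j(S)+\eta_j. \tag{3}$$

*Number of samples.* We use the prefix bound of [7]. Fix a full sample $v_1,\dots,v_L$ in the order listed, and put $x_l=\operatorname{vol}(\{v_1,\dots,v_l\})/(m+n)$. Over the choice of $S_0$, the expected volume listed before the first node of $S_0$ is
$$(m+n)\sum_l(x_l-x_{l-1})(1-x_l)^{k_0}\le(m+n)\frac{1-(1-x_L)^{k_0+1}}{k_0+1}.$$
The numerator is the probability that $k_0+1\le k$ random nodes meet the sample. Its expectation over the sample is at most $\pi_j^*$. So the expected listed volume is at most $2(m+n)\pi_j^*/k$.

Put $\theta_j^*=\lceil50000(M+1)k\ln n/\pi_j^*\rceil$, which is $O(n\log^2n)$ by (2). Consider the first $\theta_j^*$ samples for every $j$. With probability $1-o(1)$, all of them obey the time bound of Lemma 4. Their number plus their total listed volume has expectation $O((m+n)\log^3n)$. By Markov's inequality, for large $C$ they all fit in the time allowed with probability at least $0.9$. In that case
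$$\eta_j\le\frac{\pi_j^*}{1000(M+1)}\qquad\text{for all }j. \tag{4}$$

*Approximation.* Assume (3) and (4). By (2) and (3), the values prescribed in Step 4 are at most $H_{t_j}(\mu_S)$. The constructed function therefore lies below $H_t(\mu_S)\le t$. It vanishes at $0$, and its slopes are nonincreasing and lie in $[0,1]$. These slopes are the tail probabilities of a profile $\underline\mu_S\preceq\mu_S$ with at most $M+2$ atoms.

Fix $\psi$, and put $F^*=\max_{|O|\le k}\mu_O(\psi)$ and $\Delta=\sum_jw_jt_j\eta_j$. By (2), $w_jt_j\pi_j^*\le4F^*$ for each $j$, so (4) gives $\Delta\le F^*/250$. By (2) and (3), a maximizer $O$ has $f_\psi(O)\ge F^*/18-\Delta$. By Fact 1, the greedy set $S$ has $f_\psi(S)\ge f_\psi(O)/3$. Hence
$$\underline\mu_S(\psi)\ge\frac{f_\psi(S)-\Delta}{8}\ge\frac18\Big(\frac{F^*}{54}-\frac{4\Delta}3\Big)\ge\frac{\mu_{S^*}(\psi)}{1000}.$$

By Lemma 2, a mixture of the computed profiles dominates $T_s\mu_{S^*}^\tau$ for $s=1/(2000B^2)$. By convexity under pooling and Lemma 1, the returned set has welfare at least $\rho_W(s)\,OPT/2$, and $\rho_W(s)>0$. ∎

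Theorems 3 and 4 together give the dichotomy.

**Corollary 1.** *For every regular $W$, either every constant approximation ratio is NP-hard, or for every $\xi>0$ some constant ratio is attainable in randomized time $O((m+n)^{1+\xi})$.*

## 4 Thresholds of Common Welfare Functions

Most standard notions belong to the rank-dependent family
$$W(\mu)=\int_0^1g\big(\Pr[X^\alpha>t]\big)\,dt,\qquad X\sim\mu,$$
where $0<\alpha\le1$ and $g$ is convex and nondecreasing with $g(0)=0$ and $g(1)=1$. This is a generalized Gini function [21] of $X^\alpha$, so it respects $\succeq$. It is Hölder continuous with exponent $\alpha$. It is convex under pooling because $g$ is convex.

Thinning multiplies every tail probability by $s$, and the profile $T_q\delta_1$ has constant tail probability $q$. It follows that
$$\rho_W(s)=\inf_{q:\,g(q)>0}\frac{g(sq)}{g(q)}.$$
Raising $W$ to a power at least $1$ preserves regularity and raises $\rho_W$ to the same power. Table 2 lists the resulting thresholds.

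*Table 2: Approximation thresholds. Theorem 4 applies to every row with a positive threshold.*

| Welfare | Definition | Threshold |
|---|---|---|
| Isoelastic, $F_\alpha/n$ | $g(q)=q$ | $1-1/e$ |
| Power mean, $0<\alpha\le1$ | $(F_\alpha/n)^{1/\alpha}$ | $(1-1/e)^{1/\alpha}$ |
| Gini | $\alpha=1$, $g(q)=q^2$ | $(1-1/e)^2\approx0.3996$ |
| Atkinson–Gini | $g(q)=q^\lambda$, $\lambda\ge1$ | $(1-1/e)^\lambda$ |
| Mean and minimum | $(1-\lambda)\,\text{mean}+\lambda\min$, $0\le\lambda\le1$ | $(1-\lambda)(1-1/e)$ |
| Mean of the poorest share $\lambda\in(0,1)$ | $\alpha=1$, $g(q)=\max(0,q-1+\lambda)/\lambda$ | $0$ |

Theorem 2 needs no continuity. Applied to $\mu=\delta_{1/2}$, it also shows that every positive ratio is NP-hard for Nash welfare and for power means with negative exponent, since these vanish on $T_s\mu$ for $s<1$.

## 5 Conclusion

For regular welfare functions, the single number $\rho_W(1-1/e)$ governs fair influence maximization. Its value is the approximation threshold, and whenever it is positive a constant ratio is attainable in time $O((m+n)^{1+\xi})$. Submodularity of the welfare objective is thus needed neither for approximation nor for scalability.

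Two questions remain. Can the optimal ratio for Gini welfare be reached in almost linear time? Can the quasi-polynomial case of Theorem 3 be made polynomial?

**Limitation.** The exponent of the running time in Theorem 3 depends on $\varepsilon$ and $W$. The constant in Theorem 4 is far below the threshold, and we have not evaluated the algorithms experimentally. Without convexity under pooling, the two bounds of Theorem 3 meet only if $\rho_W$ is continuous at $1-1/e$. The hard instances use many communities, so they do not rule out better ratios when there are few.

## Appendix

## A Proofs

### A.1 Proof of Lemma 3

As in [13], first add nodes as long as some node has marginal gain above $\varepsilon/(2q)$ for some $f_j$. This uses at most $2q(M+1)/\varepsilon\le\varepsilon k$ nodes. Write $x_j=1-f_j(S)$. In each remaining step, add the node that minimizes $\Phi=\sum_jx_j^q$.

Let $O$ be a $k$-set with all values equal to $1$, and let $\Delta_j$ be the gain in $f_j$ from a uniformly random node of $O$. Submodularity gives $\mathbb E\Delta_j\ge x_j/k$ and $\Delta_j\le\varepsilon/(2q)$. If $x_j\ge1/4$, Taylor's theorem gives
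$$(x_j-\Delta_j)^q\le x_j^q-qx_j^{q-1}\Delta_j+\tfrac{q^2}2x_j^{q-2}\Delta_j^2\le x_j^q-(1-\varepsilon)qx_j^{q-1}\Delta_j.$$
The expectation is then at most $(1-\lambda)x_j^q$, where $\lambda=(1-\varepsilon)q/k\le1$. If $x_j<1/4$, it is at most $x_j^q\le(1-\lambda)x_j^q+\lambda4^{-q}$.

The chosen node does at least as well as the random one. So each step takes $\Phi$ to at most $(1-\lambda)\Phi+\lambda(M+1)4^{-q}$. After at least $(1-\varepsilon)k$ steps,
$$\Phi\le(M+1)\big(e^{-(1-\varepsilon)^2q}+4^{-q}\big)\le e^{-(1-3\varepsilon)q}.$$
Hence every $x_j$ is at most $e^{-1+3\varepsilon}\le1/e+3\varepsilon$. ∎

### A.2 Proof of Lemma 4

We work in the auxiliary network. Write $S\leadsto A$ if a live path, possibly of length zero, leads from $S$ to $A$. Put $h(S)=\Pr[S\leadsto r]$. The tree selects each node of $V_c$ with probability between $1/(2n_c)$ and $2/n_c$, and at most $n^2$ edges were deleted. Therefore, for $S\subseteq V$,
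$$\tfrac12\big(u_c(S)-n^{-4}/N\big)\le h(S)\le2u_c(S). \tag{5}$$
The event $z\leadsto r$ does not depend on $I_z$. Hence
$$h(y)\ge h(z)/2\quad\text{for every in-neighbor }y\text{ of }z. \tag{6}$$

Let $\kappa=O(\log n)$ be $2$ plus the natural logarithm of the number of nodes in the network.

**Lemma 5.** *If $h(z)\ge\lambda>0$ for all $z\in A$, then $\Pr[S\leadsto A]\le\kappa h(S)/\lambda$ for every node set $S$.*

*Proof.* Assume $A\ne\varnothing$, and draw a live-edge graph $L^*$ without revealing it. Run ordinary searches from $r$ one after another, obtaining sets $R_1,R_2,\dots$. The first search that expands a node $z$ takes $I_z$ from $L^*$, and later searches draw $I_z$ afresh. Every expansion reads unrevealed randomness, so the $R_l$ are independent and identically distributed.

Let $J$ be the first index with $A\subseteq R_1\cup\dots\cup R_J$. Then
$$\mathbb EJ\le\sum_{l\ge0}\min(1,|A|e^{-\lambda l})\le1+\frac{1+\ln|A|}{\lambda}\le\frac\kappa\lambda.$$
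With each of its nodes, $R_1\cup\dots\cup R_J$ contains all in-neighbors of that node in $L^*$. So if $S\leadsto A$ in $L^*$, then $S$ meets some $R_l$ with $l\le J$. The event $J\ge l$ is independent of $R_l$, so this has probability at most $\sum_{l\ge1}\Pr[J\ge l]\,h(S)=h(S)\,\mathbb EJ$. ∎

Call $A_d$ *accurate* if
$$\{z:h(z)\ge8^{-d}\}\subseteq A_d\subseteq\{z:h(z)\ge8^{-d}/4\}.$$
In the next two lemmas, fix a phase $i$ and assume that $A_0,\dots,A_{i-1}$ are accurate. By (6), an in-neighbor of a node of level $d<i$ has $h\ge8^{-d-1}$, and so has level at most $d+1$. Thus a step raises the depth by at most one.

Give a step taken at depth $d$ the *weight* $8^{i-d}\ge1$. A *reward* is a nonnegative function of a state and the outcome of the step taken from it.

**Lemma 6.** *Consider a particle with floor $f$ that is about to take a step from a state $\sigma$. The expected weighted reward collected from now on by this particle and its future descendants is*
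$$\mathbb E\sum_l R^{(l)}\,8^{i-d_l}\,\mathbf 1[d_l\ge f]. \tag{7}$$
*Here the expectation is over an ordinary search from $\sigma$, $R^{(l)}$ is the reward of its $l$-th step, and $d_l$ is the least depth at which any of its first $l$ steps is taken.*

*Proof.* We induct on the number of unexpanded nodes. Let $\sigma$ have depth $d$. The first step contributes equally to both quantities. If it does not raise the depth, then either the particle ends and both remainders vanish, or the induction hypothesis applies directly.

Otherwise the new depth is $d+1$. Apply the hypothesis to the particle and to its seven copies with floor $d+1$. Steps taken before the depth first falls below $d+1$ are counted eight times with weight $8^{i-d-1}$, which totals $8^{i-d}$. Later steps are counted only for the original particle, with the weight given in (7). ∎

For the first particle every $d_l$ is $0$. So the expected weighted reward of a split search is $8^i$ times the expected reward of an ordinary search.

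Fix a node set $S$. A step is a *hit* if it expands a node of $S$ from a state in which no node of $S$ has been expanded. Let $Z$ be the total weight of the hits in one split search. Then $\mathbb EZ=x$, where $x=8^ih(S)$. Put
$$\Lambda=4+28\kappa(1+b'\log_8n)^2=O(\log^3n).$$

**Lemma 7.** *We have $\Pr[Z>0]\ge x/(1+\Lambda x)$, and $\mathbb EZ^q\le q!\,x(1+\Lambda x)^{q-1}$ for all integers $q\ge1$.*

*Proof.* Let $\omega_l$ be the weight of the $l$-th hit in order of execution, and let $Z_l=\sum_{l'\ge l}\omega_{l'}$. We claim that
$$\mathbb E[Z_l\mid\text{history up to the }l\text{-th hit}]\le1+\Lambda x. \tag{8}$$

A hit at depth $i$ has weight $1$. A hit at depth $d<i$ implies $h(S)\ge8^{-d}/4$, so its weight is at most $4x$. The particle that makes the hit, and its future descendants, make no further hits.

All other unfinished particles are waiting in states that were entered by a rise in depth. The nested rises have strictly increasing depths, and at most seven particles wait at each. So at most $7i$ particles are waiting.

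Consider one of them, at depth $d$. Its queued nodes of level below $d$ have $h\ge8^{-d}/4$ by accuracy. Those of level $d$ were just discovered from a node of level $d-1$, and satisfy the same bound by (6). Likewise, in any state of depth $d'<d$, all queued nodes have $h\ge8^{-d'}/4$.

Now fix $0\le d'\le d$, and run an ordinary search from the waiting state until its least depth so far first equals $d'$, if this happens. Let $Q$ be the queue at that time. A later hit requires a path from $S$ to $Q$ through unrevealed edges. By Lemma 5, its conditional probability is at most $\Pr[S\leadsto Q]\le4\kappa8^{d'}h(S)$. By (7), the waiting particle and its future descendants contribute at most
$$\sum_{d'=0}^d8^{i-d'}\cdot4\kappa8^{d'}h(S)\le4(i+1)\kappa x$$
in expectation. Summing over the waiting particles proves (8).

Applying (8) at the first hit gives $x\le\Pr[Z>0](1+\Lambda x)$. For the moments, telescoping gives
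$$Z_l^q\le q\sum_{l'\ge l}\omega_{l'}Z_{l'}^{q-1}.$$
By (8) and induction on $q$, the conditional expectation of $Z_l^q$ at the $l$-th hit is at most $q!(1+\Lambda x)^q$. Using the telescoping bound once more, with $l=1$, gives $\mathbb EZ^q\le q!(1+\Lambda x)^{q-1}\mathbb EZ$. ∎

We can now prove Lemma 4. If $N\le K$, it follows from $\frac12\min(1,Nu)\le1-(1-u)^N\le\min(1,Nu)$ and the fact that each node is expanded at most $K$ times. Assume $N>K$.

*Accuracy of the levels.* Suppose the sets before phase $i$ are accurate, and let $z$ have level $d$. Then $8^dh(z)\le8$, because $d=0$ or $z\notin A_{d-1}$. Let $Y$ count the expansions of $z$ in one split search. For $S=\{z\}$ we have $Z=8^{i-d}Y$, so Lemma 7 gives
$$\mathbb EY=8^dh(z)\le8,\qquad\mathbb EY^q\le8\,q!\,(1+8\Lambda)^{q-1}.$$
By Fact 3, the average over $K$ searches is within $1/4$ of $8^dh(z)$, except with probability $2e^{-\Omega(K/\Lambda)}$. If this holds for all $z$, then $A_i$ is accurate and no node is expanded more than $9K$ times in the phase.

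Take $K=\Theta(\Lambda\log n)$ with a large enough constant. By a union bound, these conclusions hold in all phases, except with probability $n^{-4}$.

*Upper bound.* Reward a step when it makes the discovered set meet $S$ for the first time. All weights are at least $1$. So by Lemma 6, a phase-$i$ search with accurate levels discovers a node of $S$ with probability at most $8^ih(S)$. Summing over all searches gives
$$\Pr[U\cap S\ne\varnothing]\le\tfrac87Nh(S)+n^{-4}.$$
Together with (5), this gives the upper bound.

*Lower bound.* In the last phase, $Kx=y$, where $y=Nh(S)$. Since $K\ge\Lambda$, Lemma 7 shows that, given accurate levels, at least one of the $K$ searches meets $S$ with probability at least
$$1-e^{-y/(1+y)}\ge\tfrac14\min(1,y).$$
Subtracting the failure probability and using (5) gives the lower bound.

*Time.* Store one state in balanced search trees, and undo a copy's changes when it ends. Every copy takes at least one step, so the total cost is $(1+\deg^-(z))\log^{O(1)}n$ for each expansion of a node $z$. Outside the failure event, each node is expanded $O(K\log n)$ times in all.

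It remains to count the distinct expanded nodes. Each is a listed node of $V$, a subdivision node on an edge entering a listed node, or an internal tree node. When an internal tree node is expanded for the first time, it and all internal tree nodes below it have the top level. The particle therefore continues straight down to a leaf, which is then listed. Apart from the path currently being followed, every expanded tree node is thus an ancestor of a listed leaf, and there are $O((1+|U'|)\log n)$ such nodes. The time used is at most $(1+\operatorname{vol}(U'))\log^{O(1)}n$. ∎
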